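\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Rates for the Multi-Slice Projector, and a Barrier\\
for Polynomial Test Spaces on Transversal Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the solution of a scalar linear differential equation with smooth coefficients can be recovered from its finite element load vector. The mesh is quasi-uniform and transversal, that is, not aligned with the characteristics. The test functions are piecewise polynomials of a fixed degree $k$, at least the order of the equation minus one. Our priors include Sobolev balls and intersections of finite element slices, in a range of smoothness set by $k$. We prove that the smallest worst-case $L^2$ error is equivalent to a stability modulus of the continuous problem. For slice priors, a suitably normalized multi-slice projector attains this error up to a constant, without any inf-sup condition. For constant-coefficient transport and solutions in $H^{k+1}$, it follows that no method based on this load vector has an order above $k+\frac12$, even on a uniform grid oblique to the flow. No fixed increase of the test degree restores the order $k+1$.

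\medskip
Nous déterminons la précision avec laquelle la solution d'une équation différentielle linéaire scalaire à coefficients réguliers peut être reconstruite à partir de son second membre discret. Le maillage est quasi-uniforme et transverse aux caractéristiques, et les fonctions test sont polynomiales par morceaux, de degré $k$ au moins égal à l'ordre de l'équation moins un. Sous des hypothèses convenables sur l'a priori, l'erreur optimale équivaut à un module de stabilité du problème continu. Pour un a priori multi-tranches, le projecteur normalisé l'atteint à une constante près. Pour le transport à coefficients constants et des solutions dans $H^{k+1}$, l'ordre $k+\frac12$ ne peut pas être dépassé à partir de ces données.
\end{abstract}

\section{Introduction}

Let $L$ be a scalar linear differential operator of order $\mu\ge1$ on a domain $\Omega$, and let $X\subset H^\mu(\Omega)$ encode homogeneous boundary conditions. Writing $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, we consider the problem
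\begin{equation}\label{eq:pb}
\text{Find $u^\star\in X$ such that }\ (Lu^\star,z)=(f,z)\quad\forall z\in L^2(\Omega).
\end{equation}
A Petrov-Galerkin scheme keeps these equations for $z$ in a finite-dimensional test space $Z_h$. Whatever its trial space, it sees the source only through the numbers $(f,z)$, $z\in Z_h$, which we call the \emph{load vector}. Any map from load vectors to $L^2(\Omega)$, linear or not, will be called a \emph{decoder}.

Herzet, Diallo and Héas \cite{HDH} study a decoder which adds prior information to the load vector. Given nested finite-dimensional subspaces $\{0\}=V_0\subset\dots\subset V_n\subset X$ and widths $\hat\epsilon_0\ge\dots\ge\hat\epsilon_n>0$, the solution is assumed to lie in the intersection of slices
\begin{equation}\label{eq:slices}
\Kc=\{u\in X:\ \dist_\Hc(u,V_j)\le\hat\epsilon_j,\ j=0\dots n\},
\end{equation}
where distances refer to a Hilbert norm $\|\cdot\|_\Hc$ on $X$. For test functions $z_1,\dots,z_m\in Z_h$, their multi-slice projector is
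\begin{equation}\label{eq:MS}
\hat u_\MS\in\operatorname*{arg\,min}_{v\in V_n\cap\Kc}\ \sum_{i=1}^m (f-Lv,z_i)^2 .
\end{equation}
The error bound in \cite{HDH}, like the earlier one of Binev et al.\ \cite{BCDDPW}, is expressed through the singular value decomposition of the discrete problem. For two slices, the optimal error is the value of a semidefinite program \cite{FL}. These results do not tell how the error behaves for a given equation when the mesh is refined. For well-posed elliptic problems the power of finite element information is well understood \cite{W}. The multi-slice projector is however meant for situations where discrete stability is missing.

Transport is the best-known such situation. With elements of degree $k$, the streamline diffusion and discontinuous Galerkin methods have an $L^2$ error of order $h^{k+1/2}$ for solutions in $H^{k+1}$ \cite{JNP,JP}, half an order short of best approximation. Peterson \cite{P} and Zhou \cite{Z} exhibited this loss for these two methods, at low degree and on specially designed meshes. The order $k+1$ is recovered on structured meshes if the solution has one more derivative \cite{LR,Ri}, and on meshes adapted to the flow \cite{CDG}. Whether some other finite element method avoids the loss on general meshes, uniformly in a vanishing diffusion, is among the open questions collected by Roos and Stynes \cite{RS}.

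In this note we characterize, up to constants, the error of the best decoder and of the multi-slice projector. Theorem~\ref{th:main} says that, on a quasi-uniform mesh transversal to the characteristics, the load vector of degree $k\ge\mu-1$ is worth as much as the source known to accuracy $h^{s+k+1-\mu}$ in the dual of $H^{k+1}$, and no more. Here $s\in[\mu,\mu+k+1)$ is the smoothness of the solution. The operator may be of any type, and \eqref{eq:pb} need not be well posed. Theorem~\ref{th:rates} turns this into explicit orders. In particular, the question above has a negative answer for all methods which test the source against piecewise polynomials of bounded degree on the mesh: the half order is already missing from the load vector of degree $k$.

The main contribution is the lower bound. The upper bounds rely on duality and interpolation. Related arguments underlie negative-norm post-processing \cite{CLSS} and finite element methods for conditionally stable problems, for which optimality with respect to perturbed data is proved in \cite{BNO}. Our data are exact.

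\section{Performance guarantees}\label{sec:results}

We fix the setting, recall a standard fact from optimal recovery, and state our two results. Two examples close the section.

The domain $\Omega$ is either a bounded connected Lipschitz polyhedron of $\Rbb^d$ or the flat torus, with $d\ge2$. The operator $L=\sum_{|\gamma|\le\mu}c_\gamma\partial^\gamma$ has real coefficients in $C^\infty(\overline\Omega)$ and principal symbol $p(x,\xi)=\sum_{|\gamma|=\mu}c_\gamma(x)\xi^\gamma$. The space $X$ is the closure in $H^\mu(\Omega)$ of any linear space $X_\infty$ with
\[
C_c^\infty(\Omega)\subset X_\infty\subset C^\infty(\overline\Omega).
\]
We fix a degree $k$ and put $r=k+1$. \emph{We assume throughout that $r\ge\mu$.} For $t\ge0$ the norm of $H^t(\Omega)$ is written $\|\cdot\|_t$, the $L^2$ distance is written $\dist_0$, and
\[
\|g\|_{-r}=\sup\{(g,w):\ w\in H^r(\Omega),\ \|w\|_r\le1\}.
\]
We also fix $\rho\in(0,1)$, $C_0\ge1$ and an integer $S\ge\mu$.

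A \emph{mesh of size $h$} is a partition of $\Omega$ into convex polytopes of diameter at most $h$, each containing a ball of radius $\rho h$. Two cells $T,T'$ are \emph{linked} if there is an open ball $B(x_0,\rho h)\subset\Omega$ which a hyperplane through $x_0$ cuts into one half contained in $T$ and one half contained in $T'$, and if the unit normal $\nu$ of this hyperplane satisfies
\begin{equation}\label{eq:link}
|p(x_0,\nu)|\ge\rho .
\end{equation}
The mesh is \emph{transversal} if any two cells at distance at most $h$ are joined by a chain of at most $1/\rho$ cells in which consecutive cells are linked.

For Cartesian grids and conforming quasi-uniform triangulations, this holds with a suitable $\rho$ as soon as $|p(x,\nu)|$ is bounded below on the interior faces. It is therefore automatic for uniformly elliptic operators. Characteristic faces are allowed as long as one can walk around them. What is excluded is a long wall of characteristic faces.

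Let $Y_h$ be the space of all functions which are, on each cell, polynomials of degree at most $k$ in each variable. The test space is any subspace $Z_h\subset Y_h$ such that
\begin{equation}\label{eq:Z}
\dist_0(w,Z_h)\le C_0h^r\|w\|_r\quad\forall w\in H^r(\Omega).
\end{equation}
The usual continuous and discontinuous elements of degree $k$ qualify. A lower bound for $Z_h=Y_h$ of course applies to every subspace of $Y_h$.

A \emph{prior} is a convex set $\Kc=-\Kc\subset X$ which is bounded in $L^2$. It may depend on $h$. With the notation $\tn{u}=\|u\|_0+h^S\|u\|_S$, we call it \emph{admissible at level $\epsilon>0$} if
\begin{align}
&u\in X_\infty,\ \tn{u}\le\epsilon\ \Longrightarrow\ u\in C_0\Kc,\label{eq:K1}\\
&u\in\Kc\ \Longrightarrow\ \dist_0(Lu,Z_h)\le C_0h^{-\mu}\epsilon.\label{eq:K2}
\end{align}
Thus $\epsilon$ is the amplitude which the prior allows at the scale of the mesh.

We say that $u\in X$ is \emph{invisible} if $(Lu,z)=0$ for all $z\in Z_h$, and we define
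\begin{align}
E&=\inf_{\Delta}\ \sup_{u\in\Kc}\ \bigl\|u-\Delta\bigl((Lu,\cdot)|_{Z_h}\bigr)\bigr\|_0,\\
R&=\sup\{\|u\|_0:\ u\in\Kc,\ u\text{ invisible}\},\\
\omega(\delta)&=\sup\{\|u\|_0:\ u\in\Kc,\ \|Lu\|_{-r}\le\delta\},
\end{align}
where $\Delta$ runs over all decoders. The modulus $\omega$ measures the stability of the continuous problem on $\Kc$. Its definition does not involve the test space.

For a multi-slice prior \eqref{eq:slices} we use the norm $\|u\|_\Hc^2=\|u\|_0^2+h^{2\mu}\|u\|_\mu^2$. Then $\Kc$ contains the $\Hc$-ball of radius $\hat\epsilon_n$, so \eqref{eq:K1} holds with $\epsilon=\hat\epsilon_n$ and $S=\mu$. Let $W\subset X$ be the space of Riesz representers of the forms $u\mapsto(Lu,z)$, $z\in Z_h$. As in the examples of \cite{HDH}, we normalize the $z_i$ in \eqref{eq:MS} so that their representers form an orthonormal basis of $W$. We write $E_\MS$ for the supremum of $\|u^\star-\hat u_\MS\|_0$ over all $u^\star\in\Kc$ and all minimizers in \eqref{eq:MS}.

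\begin{theorem}[Standard, see \cite{MR,BCDDPW}]\label{th:std}
For every prior, $R\le E\le2R$. For a multi-slice prior, $E\le E_\MS\le3R+\hat\epsilon_n$.
\end{theorem}

Indeed, a decoder cannot distinguish an invisible $u$ from $-u$, and returning any point of $\Kc$ with the right load vector costs at most $2R$. For the last inequality, let $\Pi_V$ denote the $\Hc$-orthogonal projection onto $V$. The cost in \eqref{eq:MS} is $\|\Pi_W(u^\star-v)\|_\Hc^2$, and it is at most $\hat\epsilon_n^2$ at the feasible point $\Pi_{V_n}u^\star$. Hence $e=u^\star-\hat u_\MS$ satisfies $\|\Pi_We\|_\Hc\le\hat\epsilon_n$, and $e-\Pi_We$ is an invisible element of $3\Kc$.

From now on, the constants hidden in $\lesssim$, $\gtrsim$, $\asymp$ and in ``$h$ small enough'' depend only on $\Omega$, $L$, $X_\infty$ and fixed parameters such as $k,\rho,C_0,S$. They do not depend on $h$, on $\epsilon$, or otherwise on the mesh or the prior. Our main result is the following.

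\begin{theorem}\label{th:main}
Let the mesh be transversal, with $h$ small enough, let $Z_h\subset Y_h$ satisfy \eqref{eq:Z}, and let $\Kc$ be admissible at level $\epsilon$. Then
\begin{equation}\label{eq:main}
E\asymp\omega\bigl(h^{r-\mu}\epsilon\bigr).
\end{equation}
If $\Kc$ is a multi-slice prior and $\epsilon=\hat\epsilon_n$, the same equivalence holds for $E_\MS$. The upper bounds on $E$ and $E_\MS$ do not require transversality.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. To obtain orders of convergence, fix $s$ with $\mu\le s<r+\mu$ and consider two kinds of priors \emph{of order $s$}.
\begin{itemize}
\item A \emph{Sobolev prior} contains $\{u\in X_\infty:\|u\|_s\le1\}$ and is contained in the unit ball of $H^s(\Omega)$.
\item A \emph{finite element prior} is a set \eqref{eq:slices} of the following form. Let $h_j=2^{n-j}h$, with $h_0\asymp1$. For $j\ge1$, $V_j$ consists of piecewise polynomials of a fixed degree on a mesh of size $h_j$. These meshes are nested, and the last one is the mesh of $Z_h$. The widths are $\hat\epsilon_j=C_1h_j^s$, with $C_1$ fixed. We require that $\Kc$ contain $\{u\in X_\infty:\|u\|_s\le1\}$, which is the usual approximation property of the $V_j$. With such a prior we also require that $Z_h$ contain all discontinuous piecewise polynomials of total degree $k$.
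\end{itemize}
For $\ell\ge0$, to be thought of as the number of derivatives lost in solving \eqref{eq:pb}, set
\begin{equation}
\alpha(\ell)=s-\frac{s\,\ell}{s+r-\mu+\ell}.
\end{equation}

\begin{theorem}\label{th:rates}
Let $\Kc$ be a Sobolev or finite element prior of order $s\in[\mu,r+\mu)$, let $Z_h\subset Y_h$ satisfy \eqref{eq:Z}, and let $h$ be small enough.
\begin{enumerate}
\item[(i)] Suppose that, for some $\ell\ge0$,
\begin{equation}\label{eq:loss}
|(u,\varphi)|\lesssim\|Lu\|_{-r}\,\|\varphi\|_{r-\mu+\ell}\quad\forall u\in X,\ \varphi\in C_c^\infty(\Omega).
\end{equation}
Then $E\lesssim h^{\alpha(\ell)}$, whether or not the mesh is transversal.
\item[(ii)] Suppose that the mesh is transversal. If $p(x_0,\theta)=0$ for some $x_0\in\Omega$ and some unit vector $\theta$, then $E\gtrsim h^{\alpha(1/2)}$. If some smooth real function $\psi$ satisfies $\nabla\psi\ne0$ and $p(x,\nabla\psi)=0$ on a ball of $\Omega$, then $E\gtrsim h^{\alpha(1)}$.
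\item[(iii)] Suppose that $\Omega$ is the torus and $L$ is injective. Along any sequence of transversal meshes with $h\to0$, one has $E=O(h^s)$ if and only if $L$ is elliptic.
\end{enumerate}
For a finite element prior, these statements also hold for $E_\MS$.
\end{theorem}

Condition \eqref{eq:loss} concerns the continuous problem only. It holds if the adjoint problem with source $\varphi$ has a solution $z$ with $\|z\|_r\lesssim\|\varphi\|_{r-\mu+\ell}$. Theorem~\ref{th:rates} is proved in Section~\ref{sec:proofrates}.

\begin{example}[Transport]
Let $L=\beta\cdot\nabla+1$ with a constant vector $\beta\neq0$, and let $s=q+1$ with $0\le q\le k$. Assume that the mesh is transversal. A uniform Cartesian grid qualifies if no component of $\beta$ vanishes.

We apply Theorem~\ref{th:rates}(ii) with a linear $\psi$, with $Z_h=Y_h$, with $X_\infty=C_c^\infty(\Omega)$ and with the smallest Sobolev prior. Since $E\le 2R$, we obtain $u\in C_c^\infty(\Omega)$ such that
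\begin{equation}\label{eq:barrier}
\|u\|_{q+1}\le1,\qquad Lu\perp Y_h,\qquad \|u\|_0\gtrsim h^{\,q+1-\frac{q+1}{q+k+2}} .
\end{equation}
The solutions $u$ and $-u$ have the same load vector and the same boundary values. For $q=k$ the exponent is $k+\frac12$, and for every $k\ge q$ it is smaller than $q+1$. The bound applies to streamline diffusion, discontinuous Galerkin, least-squares and interior penalty methods with exactly integrated loads, and to any post-processing of their output. It does not apply to non-polynomial test functions, such as exact adjoint solutions. Transversality cannot be dropped, by \cite{CDG}.

The bound also rules out better estimates for $L-\kappa\Delta$ which would be uniform in $\kappa\in(0,1]$. Indeed, no nonzero polynomial solves $-\beta\cdot\nabla z+z=0$. Lemma~\ref{lem:key} below then shows that no nonzero $z\in Y_h$ is orthogonal to $L(C_c^\infty(\Omega))$. Hence finitely many functions of $C^\infty_c(\Omega)$ have load vectors forming a basis of the dual of $Y_h$. At fixed $h$ this remains true for $L-\kappa\Delta$ when $\kappa$ is small, and adding to $u$ a combination of size $O(\kappa)$ of these functions makes it invisible again.

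The exponent in \eqref{eq:barrier} is exact on the torus, where the symbol of $L$ has modulus at least one and \eqref{eq:loss} holds with $\ell=1$. With continuous trial elements of degree $q\ge1$ and discontinuous test functions of degree $k\ge q$, we thus have
\begin{equation}
E_\MS\asymp E\asymp h^{\,q+1-\frac{q+1}{q+k+2}} .
\end{equation}
For $k>q$ the multi-slice projector improves on the classical order $q+\frac12$. On a polyhedron with the inflow boundary condition, $\|u\|_0^2\le(Lu,u)\le\|Lu\|_{-r}\|u\|_r$. A Sobolev prior of order $k+1$ therefore has $\omega(\delta)\le\delta^{1/2}$, and $E\asymp h^{k+1/2}$ there as well.

Finally, the normalization of the $z_i$, which requires Riesz representers, can be avoided in this example. On the torus, take conforming simplicial meshes, discontinuous test functions of total degree $k$, and continuous trial elements of degree $k+d+1$. Let $w=u^\star-\Pi_{V_n}u^\star$. Face and cell bubbles provide, as in \cite{GQ}, some $w_h\in V_n$ with $\|w_h\|_\Hc\lesssim\|w\|_\Hc$ whose moments of degree at most $k$ on all faces and cells are those of $w$. By integration by parts, $\Pi_{V_n}u^\star+w_h$ has the load vector of $u^\star$, and it lies in $C\Kc$ for a fixed $C$. If the widths in \eqref{eq:MS} are multiplied by $C$, the minimum is zero for every basis of $Z_h$, and the error is at most $(1+C)R$. This is an explicit convex program with $O(h^{-d})$ unknowns.
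\end{example}

\begin{example}[Waves]
Let $x_1$ be time and let $L=\partial_1^2-\sum_{i\ge2}\partial_i^2$, plus lower-order terms. Cartesian space-time grids with a fixed ratio of steps are transversal, and $\psi=x_1-x_2$ is characteristic. For $k\ge1$ and a Sobolev prior of order $k+1$, Theorem~\ref{th:rates}(ii) gives
\begin{equation}
E\gtrsim h^{\,k+1-\frac{k+1}{2k+1}},
\end{equation}
which is $h^{4/3}$ for $k=1$. Rauch \cite{Ra} showed that the Galerkin method for waves needs extra regularity to reach the order of best approximation. We find that every decoder of the space-time load vector needs it too.

The exponent is exact on the torus when the lower-order terms are $\partial_1+1$. The symbol $1-\xi_1^2+|\xi'|^2+\mathrm i\xi_1$ then has modulus $\gtrsim1+|\xi|$, as one sees by separating the cases $|\xi_1|\ge|\xi'|/2$ and $|\xi_1|<|\xi'|/2$. So \eqref{eq:loss} holds with $\ell=1$.
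\end{example}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Put $\delta=h^{r-\mu}\epsilon$. By Theorem~\ref{th:std} it suffices to prove
\[
\epsilon\lesssim R\lesssim\omega(\delta)\qquad\text{and, on transversal meshes,}\qquad\omega(\delta)\lesssim R .
\]
We proceed in three steps.
\begin{itemize}
\item In Section~\ref{sec:upper} we prove the first two inequalities.
\item In Section~\ref{sec:key} we show that a test function which is nearly annihilated by the adjoint of $L$ must be very close to a smooth function.
\item In Section~\ref{sec:lower} we deduce by duality that any competitor in the definition of $\omega(\delta)$ becomes invisible after a correction of size $\epsilon$.
\end{itemize}

We shall use a standard bubble construction \cite{V}. Let $g$ be a piecewise polynomial of bounded degree on a mesh of size $H\lesssim1$. On each cell, multiply $g$ by a fixed nonnegative smooth bump, rescaled to the inscribed ball. Scaling and equivalence of norms on polynomials (with interpolation for fractional $t$) show that the resulting function $\varphi_g\in C_c^\infty(\Omega)$ satisfies, for each fixed $t\ge0$,
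\begin{equation}\label{eq:bump}
(g,\varphi_g)\gtrsim\|g\|_0^2,\qquad\|\varphi_g\|_t\lesssim H^{-t}\|g\|_0 .
\end{equation}

\subsection{The bounds $\epsilon\lesssim R\lesssim\omega(\delta)$}\label{sec:upper}

Let $g$ be supported in a single cell, with degree at most $k+1$ in each variable. Such functions form a space of dimension $(k+2)^d$, on which the requirement $L\varphi_g\perp Y_h$ imposes $(k+1)^d$ linear conditions. So $\varphi_g$ is invisible for some $g\neq0$. By \eqref{eq:bump}, $\tn{\varphi_g}\lesssim\|g\|_0\lesssim\|\varphi_g\|_0$. Normalizing $\tn{\varphi_g}=\epsilon$ and using \eqref{eq:K1}, we get $\epsilon\lesssim R$.

If $u\in\Kc$ is invisible, then $\|Lu\|_0=\dist_0(Lu,Z_h)\le C_0h^{-\mu}\epsilon$. For $w\in H^r(\Omega)$, \eqref{eq:Z} gives
\[
|(Lu,w)|\le\|Lu\|_0\,\dist_0(w,Z_h)\le C_0^2\,\delta\,\|w\|_r .
\]
Thus $u/C_0^2$ competes in the definition of $\omega(\delta)$, and $R\le C_0^2\,\omega(\delta)$.

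\subsection{An inequality for test functions}\label{sec:key}

From now on the mesh is transversal. Let $\Pc\subset Y_h$ be the space of global polynomials of degree at most $k$ in each variable, or the space of constants if $\Omega$ is the torus. Define
\begin{align*}
\Nc&=\{\pi\in\Pc:\ (Lu,\pi)=0\ \ \forall u\in X\},\\
M(z)&=\sup\{(Lu,z):\ u\in X_\infty,\ \tn{u}\le1\}.
\end{align*}
By density, $X$ can be replaced by $X_\infty$ in the definition of $\Nc$.

\begin{lemma}\label{lem:key}
If $h$ is small enough, then for every $z\in Y_h$ there are $\pi_0\in\Nc$ and $w\in H^r(\Omega)$ such that
\begin{equation}\label{eq:key}
\|z-\pi_0-w\|_0+h^r\|w\|_r\lesssim h^\mu M(z).
\end{equation}
\end{lemma}

We compare both sides with the jumps of $z$. Let $z_T$ be the polynomial which coincides with $z$ on the cell $T$. On the torus, polynomials of nearby cells are compared in a common chart. For each linked pair $F=\{T,T'\}$ fix one ball $B_F$ as in the definition, and set
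\[
J(z)^2=\sum_{F=\{T,T'\}}\|z_T-z_{T'}\|_{L^2(B_F)}^2 .
\]
By comparison of volumes, a ball of radius $O(h)$ meets $O(1)$ cells and $O(1)$ balls $B_F$. We use this whenever we sum local estimates.

\subsubsection{The jumps control the distance to a smooth function}

This step is an averaging argument of the kind used for broken Poincaré inequalities \cite{B}. For each cell $T$ take a smooth cutoff with values in $[0,1]$, equal to one on $T$, supported within distance $h$ of $T$, and with derivatives of order $j$ bounded by $O(h^{-j})$. Dividing by the sum of the cutoffs gives a partition of unity $\{\chi_T\}$ on $\overline\Omega$ with the same bounds. Put $\tilde w=\sum_T\chi_Tz_T$. On a cell $T$,
\begin{equation}\label{eq:pu}
\tilde w-z_T=\sum_{T':\ \dist(T,T')\le h}\chi_{T'}\,(z_{T'}-z_T).
\end{equation}
By transversality, each $z_{T'}-z_T$ in this sum is a sum of at most $1/\rho$ differences across linked pairs $F$ within distance $O(h)$ of $T$. Any such difference $g$ is a polynomial of degree at most $dk$, so that
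\[
h^{|\gamma|}\|\partial^\gamma g\|_{L^2(T)}\lesssim\|g\|_{L^2(B_F)} .
\]
We apply Leibniz' rule to \eqref{eq:pu}, use $\partial_i^rz_T=0$, and sum the squares over the cells. This yields
\begin{equation}\label{eq:smooth}
\|z-\tilde w\|_0+h^r\sum_{i=1}^d\|\partial_i^r\tilde w\|_0\lesssim J(z).
\end{equation}
The tensor-product form of the Bramble--Hilbert lemma \cite{BH} states that
\[
\inf_{\pi\in\Pc}\|v-\pi\|_r\lesssim\sum_{i=1}^d\|\partial_i^rv\|_0\quad\forall v\in H^r(\Omega).
\]
On the torus this follows from Fourier series. Hence there is $\pi\in\Pc$ with
\begin{equation}\label{eq:BH}
\|\tilde w-\pi\|_r\lesssim h^{-r}J(z).
\end{equation}

\subsubsection{The operator controls the jumps}

We now prove that
\begin{equation}\label{eq:jumps}
J(z)\lesssim h^\mu M(z)+h^{r+1}\|z\|_0\quad\forall z\in Y_h .
\end{equation}

We begin on the unit ball $B\subset\Rbb^d$. Let $B^+=B\cap\{y_1>0\}$, and let $\Phi$ be the space of those $\phi\in C_c^\infty(B)$ which are orthogonal to all polynomials of degree at most $dk+r$. Let $\mathcal Q$ be a compact set of homogeneous constant-coefficient operators of order $\mu$, in each of which the coefficient of $\partial_1^\mu$ is nonzero. We claim that there is $c>0$ such that
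\begin{equation}\label{eq:local}
\sup_{\phi\in\Phi,\ \|\phi\|_{H^S(B)}=1}\ \int_{B^+}(Q\phi)\,g\ \ge\ c\,\|g\|_{L^2(B)}
\end{equation}
for all $Q\in\mathcal Q$ and all polynomials $g$ of degree at most $dk$.

The left-hand side is lower semicontinuous in $(Q,g)$ and homogeneous in $g$. By compactness it is enough to show that it is positive when $g\ne0$. Suppose that it vanishes. Since the formal adjoint of $Q$ is $(-1)^\mu Q$, the distribution $Q(g\mathbf 1_{B^+})$ annihilates $\Phi$. It is therefore a polynomial on $B$. It vanishes for $y_1<0$, so it vanishes on $B$.

Let $\Theta_j(y_1)=y_1^j\mathbf 1_{y_1>0}/j!$ for $j\ge0$, and let $\Theta_{-1},\Theta_{-2},\dots$ be the Dirac mass and its successive derivatives. Then $\Theta_j'=\Theta_{j-1}$ for all $j$. With $y=(y_1,y')$, write
\[
g\mathbf 1_{B^+}=\sum_{j\ge j_0}g_j(y')\,\Theta_j(y_1),\qquad g_{j_0}\ne0 .
\]
If $\lambda\ne0$ is the coefficient of $\partial_1^\mu$ in $Q$, then
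\[
Q(g\mathbf 1_{B^+})=\lambda\,g_{j_0}(y')\,\Theta_{j_0-\mu}(y_1)+\sum_{j>j_0-\mu}\tilde g_j(y')\,\Theta_j(y_1)
\]
for some polynomials $\tilde g_j$. The $\Theta_j$ are linearly independent on every interval around zero. Testing with products of a function of $y_1$ and a function of $y'$ gives $g_{j_0}=0$. This contradiction proves \eqref{eq:local}.

Consider now a linked pair $F=\{T,T'\}$ with $B_F=B(x_0,\tau)$, $\tau=\rho h$. Change variables by $x=x_0+\tau Oy$, where $O$ is orthogonal and $B^+$ corresponds to the half of $B_F$ inside $T$. The operator $\tau^\mu L$ becomes an operator $L_F$ on $B$. Its coefficients differ by $O(h)$ from those of its principal part $Q_F$ frozen at $y=0$. The coefficients of $Q_F$ are uniformly bounded, and that of $\partial_1^\mu$ is $\pm p(x_0,\nu)$. By \eqref{eq:link}, all the $Q_F$ lie in one compact set $\mathcal Q$ as above.

Let $g^+$ and $g^-$ be the polynomials $z_T$ and $z_{T'}$ in the variable $y$, and let $j_F=\|g^+-g^-\|_{L^2(B)}$. Then $J(z)^2=\tau^d\sum_Fj_F^2$. By \eqref{eq:local}, for $h$ small there is $\phi_F\in\Phi$ with
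\begin{equation}\label{eq:phiF}
\|\phi_F\|_{H^S(B)}=j_F,\qquad\int_{B^+}(L_F\phi_F)(g^+-g^-)\ge\frac c2\,j_F^2 .
\end{equation}
Expand the coefficients of the formal adjoint $L^*$ at $x_0$ up to degree $r$. This shows that $L_F^*g^-$ differs on $B$ by $O(h^{r+1})\|g^-\|_{L^2(B)}$ from a polynomial of degree at most $dk+r$. Since $\phi_F\in\Phi$,
\begin{equation}\label{eq:rem}
\Bigl|\int_B(L_F\phi_F)\,g^-\Bigr|=\Bigl|\int_B\phi_F\,L_F^*g^-\Bigr|\lesssim h^{r+1}j_F\,\|g^-\|_{L^2(B)} .
\end{equation}
Moreover $\tau^d\|g^-\|^2_{L^2(B)}\lesssim\|z\|_{L^2(T')}^2$, because half of $B_F$ lies in $T'$.

Let $u\in C_c^\infty(\Omega)$ be the sum of all the $\phi_F$, written in the variable $x$. Scaling gives $\tn{u}\lesssim J(z)$. On $B$, the function $z$ equals $g^-+(g^+-g^-)\mathbf 1_{B^+}$. Summing \eqref{eq:phiF} and \eqref{eq:rem} over $F$ and applying the Cauchy--Schwarz inequality, we find
\[
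\tau^\mu(Lu,z)\ge\frac c2\,J(z)^2-Ch^{r+1}J(z)\,\|z\|_0 .
\]
As $(Lu,z)\le\tn{u}\,M(z)\lesssim J(z)M(z)$, this proves \eqref{eq:jumps}.

\subsubsection{End of the proof of Lemma \ref{lem:key}}

Split the polynomial in \eqref{eq:BH} as $\pi=\pi_0+\pi_1$, with $\pi_0\in\Nc$ and $\pi_1$ in the $L^2$-orthogonal complement of $\Nc$ in $\Pc$. Put $z'=z-\pi_0$ and $w=\tilde w-\pi_0$. We have $J(z')=J(z)$ and $M(z')=M(z)$, and we abbreviate these numbers by $J$ and $M$. By \eqref{eq:smooth} and \eqref{eq:BH},
\[
\|z'-\pi_1\|_0\lesssim h^{-r}J .
\]
The complement of $\Nc$ is finite-dimensional, and the forms $(Lu,\cdot)$, $u\in X_\infty$, separate its points. So there are finitely many $u_i\in X_\infty$, independent of $h$ and $z$, such that $\|\pi_1\|_r\lesssim\sum_i|(Lu_i,\pi_1)|$. Since $\tn{u_i}\lesssim1$,
\begin{equation}\label{eq:poly}
\|\pi_1\|_r\lesssim M+\|z'-\pi_1\|_0\lesssim M+h^{-r}J .
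\end{equation}
The same bound follows for $\|z'\|_0$. Inserting it in \eqref{eq:jumps}, applied to $z'$, we get
\[
J\lesssim h^\mu M+h^{r+1}M+hJ .
\]
For $h$ small the last term is absorbed, and $J\lesssim h^\mu M$. Finally \eqref{eq:smooth}, \eqref{eq:BH} and \eqref{eq:poly} give
\[
\|z'-w\|_0+h^r\|w\|_r\lesssim J+h^rM\lesssim h^\mu M,
\]
because $r\ge\mu$. This is \eqref{eq:key}. \qed

\subsection{The bound $\omega(\delta)\lesssim R$}\label{sec:lower}

Let $u_0\in\Kc$ satisfy $\|Lu_0\|_{-r}\le\delta$. Let $\Pi_h$ be the $L^2$-orthogonal projection onto $Y_h$, and put $g=\Pi_hLu_0$.

We first bound $Lu_0$ in $L^2$. By \eqref{eq:K2}, $\|Lu_0-g\|_0\lesssim h^{-\mu}\epsilon$. This difference is orthogonal to $Z_h$, so \eqref{eq:Z} gives $\|Lu_0-g\|_{-r}\lesssim\delta$. Hence $\|g\|_{-r}\lesssim\delta$, and \eqref{eq:bump} gives $\|g\|_0\lesssim h^{-r}\delta=h^{-\mu}\epsilon$. Therefore
\[
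\|Lu_0\|_0\lesssim h^{-\mu}\epsilon .
\]
Take now $z\in Y_h$, with $\pi_0$ and $w$ as in Lemma~\ref{lem:key}. Since $(Lu_0,\pi_0)=0$,
\begin{align}
|(g,z)|=|(Lu_0,z-\pi_0)|&\le\|Lu_0\|_0\,\|z-\pi_0-w\|_0+\|Lu_0\|_{-r}\,\|w\|_r\nonumber\\
&\le C\epsilon\,M(z).\label{eq:dual}
\end{align}
The function $M$ is the support function of the symmetric convex set
\[
\mathcal C=\{\Pi_hLu:\ u\in X_\infty,\ \tn{u}\le1\}\subset Y_h .
\]
By \eqref{eq:dual} and separation, $g$ belongs to $C\epsilon\,\overline{\mathcal C}$. In finite dimension $\overline{\mathcal C}\subset2\mathcal C$. So there is $u_1\in X_\infty$ with
\[
\Pi_hLu_1=\Pi_hLu_0,\qquad\tn{u_1}\le2C\epsilon .
\]
The function $u_0-u_1$ is invisible, and by \eqref{eq:K1} it belongs to $(1+2CC_0)\Kc$. Consequently
\[
\|u_0\|_0\le(1+2CC_0)R+2C\epsilon\lesssim R,
\]
where we used Section~\ref{sec:upper}. Taking the supremum over $u_0$ completes the proof of Theorem~\ref{th:main}. \qed

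\section{Proof of Theorem \ref{th:rates}}\label{sec:proofrates}

We first check that both kinds of priors are admissible at a level $\epsilon\asymp h^s$. Since $\omega(C\delta)\le C\omega(\delta)$ for $C\ge1$, Theorem~\ref{th:main} then reduces the matter to estimating $\omega(\delta)$ at $\delta=h^{s+r-\mu}$. With the notation $t=r-\mu+\ell$, we have
\begin{equation}\label{eq:exp}
\delta^{s/(s+t)}=h^{\alpha(\ell)} .
\end{equation}

\subsection{Admissibility}

For a Sobolev prior take $\epsilon=h^s$ and an integer $S\ge s$. Then \eqref{eq:K1} follows from the interpolation inequality $h^s\|u\|_s\lesssim\tn{u}$. Interpolating \eqref{eq:Z} with the trivial $L^2$ bound gives $\dist_0(Lu,Z_h)\lesssim h^{s-\mu}\|Lu\|_{s-\mu}$, which implies \eqref{eq:K2}.

For a finite element prior take $\epsilon=\hat\epsilon_n$ and $S=\mu$. Only \eqref{eq:K2} needs a proof. For $u\in\Kc$ write
\[
u=(u-\Pi_{V_n}u)+\sum_{j=1}^nv_j,\qquad v_j=\Pi_{V_j}u-\Pi_{V_{j-1}}u .
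\]
The first term has $H^\mu$ norm at most $h^{-\mu}\epsilon$. Next, $\|v_j\|_0\le\hat\epsilon_{j-1}\lesssim h_j^s$. Local polynomial approximation of $Lv_j$ on the finest mesh, followed by the inverse inequality on the mesh of size $h_j$, gives
\[
\dist_0(Lv_j,Z_h)\lesssim h^r\,h_j^{\,s-r-\mu}.
\]
Since $s<r+\mu$, the sum over $j$ is $O(h^{s-\mu})$.

\subsection{Upper bound on $\omega$}

Assume \eqref{eq:loss}, and let $u\in\Kc$ satisfy $\|Lu\|_{-r}\le\delta$. The number $\delta^{1/(s+t)}$ lies in $[h,1]$. For either prior there is thus a piecewise polynomial $v$ of bounded degree, on a mesh of size $H\asymp\delta^{1/(s+t)}$, such that $\|u-v\|_0\lesssim H^s$. For a finite element prior we take a suitable $\Pi_{V_j}u$. For a Sobolev prior we use a uniform refinement of a fixed triangulation. By \eqref{eq:bump} and \eqref{eq:loss},
\[
\|v\|_0^2\lesssim(v-u,\varphi_v)+(u,\varphi_v)\lesssim\bigl(H^s+H^{-t}\delta\bigr)\|v\|_0 .
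\]
Hence $\|u\|_0\lesssim\delta^{s/(s+t)}$, and (i) follows from \eqref{eq:exp}.

\subsection{Lower bound on $\omega$}

We use the classical oscillating functions of geometrical optics. Suppose that for all large $\Lambda$ there is a nonzero complex function $u_\Lambda\in C_c^\infty(\Omega)$ with
\begin{equation}\label{eq:quasi}
\|u_\Lambda\|_s\lesssim\Lambda^s\|u_\Lambda\|_0,\qquad\|Lu_\Lambda\|_{-r}\lesssim\Lambda^{-t}\|u_\Lambda\|_0 .
\end{equation}
Since $L$ is real, the real or the imaginary part has the same properties. Take $\Lambda=\delta^{-1/(s+t)}$ and scale this part to have $L^2$ norm $c\Lambda^{-s}$, with $c$ small. It then competes in the definition of $\omega(\delta)$, so $\omega(\delta)\gtrsim\delta^{s/(s+t)}$. To prove (ii) it remains to construct $u_\Lambda$.

Assume first that $\psi$ exists. Take $u_\Lambda=\chi\,e^{\mathrm i\Lambda\psi}$, with a fixed bump $\chi$ supported in the given ball. The first bound in \eqref{eq:quasi} is clear. Because $p(x,\nabla\psi)=0$, we have $Lu_\Lambda=\Lambda^{\mu-1}e^{\mathrm i\Lambda\psi}A_\Lambda$, where the $A_\Lambda$ are supported in the support of $\chi$ and have derivatives bounded uniformly in $\Lambda$. Integrating by parts $r$ times with the identity
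\[
e^{\mathrm i\Lambda\psi}=\frac{\nabla\psi\cdot\nabla e^{\mathrm i\Lambda\psi}}{\mathrm i\Lambda\,|\nabla\psi|^2}
\]
gives $|(Lu_\Lambda,w)|\lesssim\Lambda^{\mu-1-r}\|w\|_r$. This is \eqref{eq:quasi} with $\ell=1$.

Assume now only that $p(x_0,\theta)=0$. Take $u_\Lambda=\chi(\Lambda^{1/2}(x-x_0))\,e^{\mathrm i\Lambda\theta\cdot x}$, with a fixed bump $\chi$. Then $\|u_\Lambda\|_0\asymp\Lambda^{-d/4}$, and the first bound in \eqref{eq:quasi} holds. On the support of $u_\Lambda$ we have $p(x,\theta)=O(\Lambda^{-1/2})$, and each derivative of the envelope costs $\Lambda^{1/2}$. Hence
\[
Lu_\Lambda=e^{\mathrm i\Lambda\theta\cdot x}A_\Lambda,\qquad\|A_\Lambda\|_j\lesssim\Lambda^{\mu-\frac12+\frac j2}\,\|u_\Lambda\|_0\quad(j=0,\dots,2r).
\]
These functions are supported in a fixed small ball inside $\Omega$, so $\|Lu_\Lambda\|_{-r}\lesssim\|Lu_\Lambda\|_{H^{-r}(\Rbb^d)}$. Splitting the Fourier transform of $A_\Lambda$ at frequency $\Lambda/2$, we obtain
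\[
\|Lu_\Lambda\|_{-r}\lesssim\Lambda^{-r}\|A_\Lambda\|_0+\Lambda^{-2r}\|A_\Lambda\|_{2r}\lesssim\Lambda^{\mu-\frac12-r}\|u_\Lambda\|_0 .
\]
This is \eqref{eq:quasi} with $\ell=\frac12$, and (ii) is proved.

Finally, an injective elliptic operator on the torus satisfies $\|u\|_{H^{\mu-r}}\lesssim\|Lu\|_{-r}$, by the elliptic estimate and compactness. This is \eqref{eq:loss} with $\ell=0$, and $\alpha(0)=s$. If $L$ is not elliptic, (ii) gives $E\gtrsim h^{\alpha(1/2)}$ with $\alpha(1/2)<s$. This proves (iii). \qed

\begin{thebibliography}{99}

\bibitem{HDH} C.~Herzet, M.~Diallo, and P.~Héas, ``A mathematical characterization of the performance of the `multi-slice' projector,'' arXiv preprint, May 2018.

\bibitem{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, ``Data assimilation in reduced modeling,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~5, 2017.

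\bibitem{FL} S.~Foucart and C.~Liao, ``Radius of information for two intersected centered hyperellipsoids and implications in optimal recovery from inaccurate data,'' arXiv:2401.11112, 2024.

\bibitem{W} A.~G. Werschulz, \emph{The Computational Complexity of Differential and Integral Equations}. Oxford University Press, 1991.

\bibitem{JNP} C.~Johnson, U.~Nävert, and J.~Pitkäranta, ``Finite element methods for linear hyperbolic problems,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~45, 1984.

\bibitem{JP} C.~Johnson and J.~Pitkäranta, ``An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation,'' \emph{Math. Comp.}, vol.~46, 1986.

\bibitem{P} T.~E. Peterson, ``A note on the convergence of the discontinuous Galerkin method for a scalar hyperbolic equation,'' \emph{SIAM J. Numer. Anal.}, vol.~28, 1991.

\bibitem{Z} G.~Zhou, ``How accurate is the streamline diffusion finite element method?,'' \emph{Math. Comp.}, vol.~66, 1997.

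\bibitem{LR} P.~Lesaint and P.-A. Raviart, ``On a finite element method for solving the neutron transport equation,'' in \emph{Mathematical Aspects of Finite Elements in Partial Differential Equations}, Academic Press, 1974.

\bibitem{Ri} G.~R. Richter, ``An optimal-order error estimate for the discontinuous Galerkin method,'' \emph{Math. Comp.}, vol.~50, 1988.

\bibitem{CDG} B.~Cockburn, B.~Dong, and J.~Guzmán, ``Optimal convergence of the original DG method for the transport-reaction equation on special meshes,'' \emph{SIAM J. Numer. Anal.}, vol.~46, 2008.

\bibitem{RS} H.-G. Roos and M.~Stynes, ``Some open questions in the numerical analysis of singularly perturbed differential equations,'' \emph{Comput. Methods Appl. Math.}, vol.~15, 2015.

\bibitem{CLSS} B.~Cockburn, M.~Luskin, C.-W. Shu, and E.~Süli, ``Enhanced accuracy by post-processing for finite element methods for hyperbolic equations,'' \emph{Math. Comp.}, vol.~72, 2003.

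\bibitem{BNO} E.~Burman, M.~Nechita, and L.~Oksanen, ``Optimal approximation of unique continuation,'' \emph{Found. Comput. Math.}, vol.~25, 2025.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.

\bibitem{GQ} J.~Gopalakrishnan and W.~Qiu, ``An analysis of the practical DPG method,'' \emph{Math. Comp.}, vol.~83, 2014.

\bibitem{Ra} J.~Rauch, ``On convergence of the finite element method for the wave equation,'' \emph{SIAM J. Numer. Anal.}, vol.~22, 1985.

\bibitem{V} R.~Verfürth, \emph{A Posteriori Error Estimation Techniques for Finite Element Methods}. Oxford University Press, 2013.

\bibitem{B} S.~C. Brenner, ``Poincaré--Friedrichs inequalities for piecewise $H^1$ functions,'' \emph{SIAM J. Numer. Anal.}, vol.~41, 2003.

\bibitem{BH} J.~H. Bramble and S.~R. Hilbert, ``Bounds for a class of linear functionals with applications to Hermite interpolation,'' \emph{Numer. Math.}, vol.~16, 1971.

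\end{thebibliography}

\end{document}
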